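\documentclass[11pt]{article}
\usepackage{times,fullpage,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Reghat}{\widehat{\mathrm{Regret}}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\what}{\widehat{w}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\Phihat}{\widehat{\Phi}}
\newcommand{\fmro}{\fhat_{\mathrm{MRO}}}
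\newcommand{\fho}{\fhat_{\mathrm{HMRO}}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Rate of Minimax Regret Optimization\\ for Squared Loss and Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression under distribution shift. A learner sees $n$ training samples and must have small regret under each of $K$ reweightings of the training distribution, with weights at most $B$. Let $r_\star$ be the smallest worst-case regret in a convex class of complexity $d$. For squared loss, Agarwal and Zhang (2022) showed that empirical Minimax Regret Optimization (MRO) exceeds $r_\star$ by at most $\order\big(\sqrt{Br_\star(d+\ln K)/n}+B(d+\ln K)/n\big)$. Under the same assumptions, we give an oracle-efficient estimator that removes $d$ from the square root, so that the complexity of the class enters only at rate $1/n$ even when the test distributions disagree. We show that empirical MRO does not have this property. We then determine the minimax rate for $d$-dimensional convex classes up to universal constants. At constant confidence, and truncated at one, it is
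\[
\frac{Bd}{n}+\sqrt{\frac{Br_\star\ln K}{n}}+\frac{B\ln K}{n\,\ln\big(e+\frac{\ln K}{d+nr_\star/B}\big)},
\]
and it is attained without knowing $r_\star$.
\end{abstract}

\section{Introduction}

A model trained on one population is often deployed on others, whose noise levels may differ widely. \citet{az22} proposed to judge such a model by its largest regret over the possible test distributions. Suppose that the training data come from $P_0$, and that each test distribution has the form $w\,dP_0$ for some $w$ in a known set $\cW$ of $K$ weight functions bounded by $B$. Writing $R_w$ for the risk under $w\,dP_0$, the criterion and its best value in a class $\cF$ are
\begin{equation}
\Phi(f)=\max_{w\in\cW}\Big[R_w(f)-\min_{f'\in\cF}R_w(f')\Big],\qquad r_\star=\min_{f\in\cF}\Phi(f).
\label{eq:phi}
\end{equation}
Their estimator $\fmro$ minimizes the empirical version of $\Phi$. Its strongest guarantee is for squared loss and convex $\cF$ \citep[Section~4]{az22}. If $d$ is a log-covering number of $\cF$ and $L=\ln(8K/\delta)$, then with probability at least $1-\delta$,
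\begin{equation}
\Phi(\fmro)\le r_\star+\order\bigg(\sqrt{\frac{Br_\star(d+L)}{n}}+\frac{B(d+L)}{n}\bigg).
\label{eq:az}
\end{equation}

The remainder in~\eqref{eq:az} is of order $1/n$ only if $r_\star$ is, that is, only if one function is nearly optimal for every test distribution. Once the distributions disagree, the bound scales as $\sqrt{d/n}$, although each distribution alone can be learned at rate $d/n$. In this paper we ask whether that loss is necessary, and more generally what the best possible remainder is. The answer, for problems with $r_\star\le r$, is
\begin{equation}
\varepsilon(r)=\frac{Bd}{n}+\sqrt{\frac{BrL}{n}}+\frac{BL}{n\ln(e+L/V)},\qquad\text{where } V=d+\ln\frac1\delta+\frac{nr}{B}.
\label{eq:rate}
\end{equation}

\paragraph{Our contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Under the assumptions of~\eqref{eq:az}, we give an estimator, Held-out MRO (HMRO), that satisfies
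\[
\Phi(\fho)\le r_\star+\order\bigg(\sqrt{\frac{Br_\star L}{n}}+\frac{B(d+L)}{n}\bigg)
\]
(Theorem~\ref{thm:hmro}). For constant $r_\star$, the sample size that suffices for a remainder of $\epsilon$ falls from $B(d+L)/\epsilon^2$ to $B(d/\epsilon+L/\epsilon^2)$. The estimator needs at most $K+n$ calls to a weighted least squares oracle.

\item We show that a new estimator is needed. There are problems on which $\fmro$ is unique and has remainder $\Omega(n^{-1/2}/\ln n)$, while HMRO has remainder $\order(n^{-2/3}\ln n)$ (Proposition~\ref{prop:mro}).

\item The term $BL/n$ can also be improved. We combine HMRO with a tournament to attain $\order(\varepsilon(r_\star))$ without knowledge of $r_\star$ (Theorem~\ref{thm:upper}). For example, if $r_\star=0$ and $d,\delta$ are constant, the dependence on the weight class becomes $\ln K/\ln\ln K$.

\item For $d$-dimensional classes, we prove that no estimator improves on $\min\{1,\varepsilon(r)\}$ by more than a universal constant, for any $n$, $d$, $r\le1$, $B,K\ge2$ and $\delta\le1/16$ (Theorem~\ref{thm:lower}).
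\end{enumerate}

\subsection{Related Work}

The closest work is that of \citet{az22}, from whom we take the setting and the use of a game between a least squares oracle and exponential weights \citep{fs96}. Several later papers study the same criterion when each test distribution supplies its own samples. \citet{zhang24} apply stochastic mirror descent to convex Lipschitz losses, and the diameter of the class multiplies the leading $1/\sqrt n$ term of their bounds. \citet{mo24} analyze the empirical minimizer through concentration within each group and a union bound. \citet{hastings24} obtain fast remainders for squared loss, but with a constant larger than one in front of the benchmark. To our knowledge, \eqref{eq:az} has remained the best bound with leading constant one in this setting, and no matching lower bound was known.

Giving the two players of a learning game different datasets is an idea of \citet{cotter19}, who build on \citet{woodworth17}. For constrained classification, they bound the constraint violations independently of the model class, while their bound on the objective retains the uniform deviation over that class. In our problem every test distribution is part of the objective, and we use the curvature of the loss to reduce the contribution of the class to $d/n$. Updating the adversary on one fresh sample per round is standard \citep{nemirovski09,haghtalab22}, and our update has the same form as that of \citet{zhang24}.

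Multi-group learning \citep{tosh22} also asks for small regret on many subpopulations. \citet{sun26} give conditions for fast rates there, and show that a $\sqrt{\ln K}$ factor is needed in general. Those predictors leave the class and use group membership at prediction time, so no term $r_\star$ appears. We require a single member of $\cF$.

Our proofs use several known tools. These are offset symmetrization \citep{liang15}, selection by pairwise tests \citep{birge06,mahalanabis08}, the volume argument of \citet{blum99}, and the second moment method for mixtures \citep{ingster03}.

\section{Setting}
\label{sec:setting}

A sample $z$ consists of features $x$, a label $y\in[-1,1]$, and possibly further attributes that only the weights depend on. The loss of $f$ is $\ell_f(z)=(f(x)-y)^2$. For a bounded function $w\ge0$, let $R_w(f)=\E_{P_0}[w\ell_f]$, let $f_w$ minimize $R_w$ over $\cF$, and let $\Reg_w(f)=R_w(f)-R_w(f_w)$. Thus $\Phi=\max_{w\in\cW}\Reg_w$. This function is convex, and we denote a minimizer by $f_\star$. Like \citet{az22}, we take minima over $\cF$ to be attained and leave measurability aside.

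\begin{assumption}[Weights]
\label{ass:w}
The set $\cW$ consists of $K$ known functions with $0\le w\le B$ and $\E_{P_0}[w]=1$.
\end{assumption}

\begin{assumption}[Function class]
\label{ass:f}
The class $\cF$ is a convex set of functions with values in $[-1,1]$. For some $d\ge1$, either
(a) $\cF$ lies in a linear space of dimension at most $d$, or
(b) $\cF$ has a $1/n$-cover in the supremum norm with at most $e^d$ elements.
\end{assumption}

The covering number in~\eqref{eq:az} is taken at a finer scale, so the $d$ of that bound satisfies (b). We include (a) because it gives results with no extra $\ln n$ factor, which we can match from below.

\paragraph{Notation.} The symbols $\order(\cdot)$ and $\Omega(\cdot)$ hide universal constants. We fix $\delta\in(0,1)$ and keep $L=\ln(8K/\delta)$. For the upper bounds we take $n\ge3$ i.i.d.\ samples from $P_0$ and form three disjoint parts $S_1,S_2,S_3$ of size $m=\lfloor n/3\rfloor$. Replacing $P_0$ by the empirical distribution of $S_1$ turns $R_w,f_w,\Reg_w,\Phi,r_\star$ into $\Rhat_w,\fhat_w,\Reghat_w,\Phihat,\rhat$. We also set
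\[
\kappa=2^{12}B(d+L)/m .
\]

Convexity gives the following standard inequality \citep{lee98,az22}.

\begin{lemma}
\label{lem:curv}
Let $\mu$ be a finite measure and let $f_\mu$ minimize $\int\ell_f\,d\mu$ over $\cF$. Then every $f\in\cF$ satisfies $\int(f-f_\mu)^2d\mu\le\int(\ell_f-\ell_{f_\mu})\,d\mu$.
\end{lemma}
\begin{proof}
The right side exceeds the left by $2\int(f_\mu-y)(f-f_\mu)\,d\mu$. This is the derivative of the objective at $f_\mu$ in the feasible direction $f-f_\mu$, so it is nonnegative.
\end{proof}

Since $|\ell_f-\ell_g|\le4\min\{1,|f-g|\}$, the lemma implies for all $f,g\in\cF$ and $w\in\cW$ that
\begin{equation}
\E_{P_0}\big[w^2(\ell_f-\ell_g)^2\big]\le16B\,\E_{P_0}\big[w(f-g)^2\big]\le32B\big(\Reg_w(f)+\Reg_w(g)\big).
\label{eq:var}
\end{equation}

\section{Regret Bounds with a Held-out Adversary}
\label{sec:hmro}

In HMRO, an adversary maintains a distribution $\lambda_t$ over $\cW$. The learner responds by weighted least squares on $S_1$, and the adversary evaluates the response on one new point of $S_2=(z_1,\ldots,z_m)$. Let $\sigma^2$ be a known upper bound on $\max_w\E_{P_0}[w^2]$, where $\sigma=\infty$ is allowed, and set
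\[
\rhohat=\min\{\rhat,\sigma^2/B\},\qquad \gamma=\min\bigg\{\frac12,\sqrt{\frac{BL}{m\rhohat}}\bigg\},\qquad \eta=\frac{\gamma}{32B}.
\]
Starting from the uniform distribution $\lambda_1$, compute for $t=1,\ldots,m$
\begin{equation}
\begin{gathered}
f_t\in\argmin_{f\in\cF}\sum_{w\in\cW}\lambda_t(w)\Rhat_w(f),\qquad
\xi_t(w)=w(z_t)\big(\ell_{f_t}(z_t)-\ell_{\fhat_w}(z_t)\big),\\
\lambda_{t+1}(w)\propto\lambda_t(w)\,e^{\eta\xi_t(w)}.
\end{gathered}
\label{eq:algo}
\end{equation}
The output is $\fho=\frac1m\sum_tf_t$, which lies in $\cF$. The procedure uses neither $d$ nor $r_\star$.

\begin{theorem}
\label{thm:hmro}
Under Assumptions~\ref{ass:w} and~\ref{ass:f}, with probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
\Reg_w(\fho)\le r_\star+\order\bigg(\sqrt{\frac{\min\{Br_\star,\sigma^2\}\,L}{n}}+\frac{B(d+L)}{n}\bigg).
\]
\end{theorem}

Besides~\eqref{eq:az}, \citet[Section~3]{az22} prove a remainder $\order(\sqrt{\sigma^2(d+L)/n}+B(d+L)/n)$ for general losses. For squared loss and convex classes, Theorem~\ref{thm:hmro} removes $d$ from the square root in both bounds. Its proof never uses $\E_{P_0}[w]=1$, so we may also apply it to rescaled weights. This gives the same improvement for the scaled fast rate of \citet[Section~5]{az22}.

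\begin{corollary}
Suppose that each $w\in\cW$ has a known bound $w\le B_w$, and let $r'_\star=\min_{f\in\cF}\max_w\Reg_w(f)/B_w$. If HMRO is run with the weights $w/B_w$ and $B=1$, then with probability at least $1-\delta$,
\[
\forall w\in\cW:\quad\Reg_w(\fho)\le B_w\Big[r'_\star+\order\Big(\sqrt{r'_\star L/n}+(d+L)/n\Big)\Big].
\]
\end{corollary}

\paragraph{Comparison with empirical MRO.} One may wonder whether a finer analysis of $\fmro$, computed on all $n$ samples, would give the same guarantee. It would not, however ties are broken.

\begin{proposition}
\label{prop:mro}
There is a sequence of problems with $n\to\infty$ that satisfy Assumptions~\ref{ass:w} and~\ref{ass:f}(a), with $B=2$, $K=d\asymp(n/\ln^2n)^{1/3}$ and $r_\star=\order(1/d)$, for which the following holds. With probability tending to one, the empirical MRO solution is unique and
\[
\Phi(\fmro)-r_\star=\Omega\Big(\frac{1}{\sqrt n\,\ln n}\Big),\qquad\text{whereas}\qquad\Phi(\fho)-r_\star=\order\Big(\frac{\ln n}{n^{2/3}}\Big).
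\]
\end{proposition}

Here $\sqrt{Br_\star d/n}=\order(1/\sqrt n)$, so on these problems~\eqref{eq:az} describes $\fmro$ correctly up to logarithms. In the construction, each of $d-1$ test distributions makes one coordinate of $\fmro$ respond to sampling noise. The same noise enters the empirical regret under the remaining distribution, which then underestimates the true regret. The proof is in Appendix~\ref{app:mro}.

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:hmro}]
We prove a localized deviation inequality that is linear in $w$. A union bound over $\cW$ therefore extends it to the whole convex hull of $\cW$. As a result, each $f_t$ is a $\kappa$-approximate best response to $\lambda_t$ in the \emph{population} game, and this is the only place where $d$ enters. The adversary faces a problem with $K$ experts and fresh data, in which~\eqref{eq:var} bounds the variance of each payoff by the corresponding regret. Its error is thus of order $\sqrt{Br_\star L/n}+\kappa$. Appendix~\ref{app:hmro} has the full proof.
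\end{proof}

\section{Faster Rates for Large Weight Classes}
\label{sec:large}

When $L$ is much larger than $d$ and $nr_\star/B$, the term $BL/n$ dominates Theorem~\ref{thm:hmro}. It is the cost of estimating all $K$ regrets, and a good function can be selected at a smaller cost.

\begin{theorem}
\label{thm:upper}
Under Assumptions~\ref{ass:w} and~\ref{ass:f}, there is a randomized estimator $\fhat\in\cF$, which does not use $r_\star$, such that with probability at least $1-\delta$, every $w\in\cW$ satisfies
\[
\Reg_w(\fhat)\le r_\star+\order\big(\varepsilon(r_\star)\big),
\]
where $\varepsilon$ is defined in~\eqref{eq:rate}.
\end{theorem}

\paragraph{A tournament with two-stage comparisons.} Let $\cG\subseteq\cF$ be finite and put $L'=L+\ln|\cG|$. For $f,g\in\cG$ define
\[
D_w(f,g)=\frac1B\sum_{z\in S_2}w(z)\big(\ell_f(z)-\ell_g(z)\big),\qquad M(f,g)=\max_{w\in\cW}|D_w(f,g)|,
\]
and define $D'_w$ in the same way from $S_3$. Let $\what$ be the first weight, in a fixed order, that attains $M=M(f,g)$. We say that \emph{$g$ beats $f$} if $M>0$ and
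\begin{equation}
D'_{\what}(f,g)+\mathrm{sign}\big(D_{\what}(f,g)\big)\,\phi(M)>0,\qquad\text{where }\phi(M)=\frac{M}{64}\,e^{-16L'/M}.
\label{eq:beat}
\end{equation}
The left side changes sign when $f$ and $g$ are exchanged, so two functions cannot beat each other. The winner of the tournament is a minimizer over $\cG$ of
\[
\mathrm{score}(f)=\max\{M(f,g):g\in\cG,\ f\text{ does not beat }g\}.
\]

\begin{lemma}
\label{lem:select}
Fix $\cG$ and let $u=\frac mB\min_{g\in\cG}\Phi(g)+\ln(8|\cG|/\delta)$. With probability at least $1-3\delta/8$ over $S_2$ and $S_3$, the winner $\fhat$ satisfies
\[
\Phi(\fhat)=\order\bigg(\frac Bm\Big(u+\frac{L}{\ln(e+L/u)}\Big)\bigg).
\]
\end{lemma}

The estimator of Theorem~\ref{thm:upper} returns $\fho$ if $L\le d$ or $\rhat\ge2\kappa$. Otherwise it returns the winner of the tournament on the following set $\cG$. Under Assumption~\ref{ass:f}(a), $\cG$ consists of $\lceil(L/d)^d\ln(8/\delta)\rceil$ independent uniform draws from the bounded convex set $\cF_0=\{f\in\cF:\Phihat(f)\le37\kappa\}$, where volume is measured in the affine hull of $\cF_0$. Under Assumption~\ref{ass:f}(b), $\cG$ is a $2/n$-cover of $\cF$ by at most $e^d$ of its own members.

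\begin{proof}[Sketch of the proof of Theorem~\ref{thm:upper}]
Compare a function $g$ of uniformly small regret with an arbitrary $f$. The weight $\what$ is chosen among $K$ options, so the sign of $D_{\what}$ can be misleading. By Bennett's inequality, however, a misleading value of size $M$ requires a variance of order at least $\phi(M)$. By~\eqref{eq:var}, $f$ then has a correspondingly large regret under $\what$, and $S_3$ detects this with no union bound over $\cW$. The comparison is therefore correct once $\phi(M)$ exceeds a multiple of $u$, which happens for $M$ of order $u+L/\ln(e+L/u)$. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

A single model of subpopulation shift is hard in all regimes. Let $z=(x,y,s)$, where $x\in\{0,1,\ldots,d\}$ and $s\in\{0,1\}^K$ records membership in $K$ groups, and take
\begin{equation}
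\cF=\{f:\ f(0)=0,\ |f(x)|\le1\text{ for all }x\},\qquad \cW=\{w_i(z)=Bs_i:\ 1\le i\le K\}.
\label{eq:hard}
\end{equation}
Assumption~\ref{ass:f}(a) holds, and Assumption~\ref{ass:w} says that every group has probability $1/B$.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $n,d\ge1$ and $K\ge2$ be integers, and let $B\ge2$, $r\in[0,1]$ and $\delta\in(0,1/16]$. For every possibly randomized estimator $\fhat$ in the model~\eqref{eq:hard}, there is a distribution $P_0$ that satisfies Assumption~\ref{ass:w} and has $r_\star\le r$, such that with probability greater than $\delta$,
\[
\Phi(\fhat)\ge r_\star+c\min\{1,\varepsilon(r)\}.
\]
\end{theorem}

Since $\Phi\le4$ and $\varepsilon$ is increasing, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\min\{1,\varepsilon(r)\}$ as the minimax rate for $d$-dimensional convex classes. The hard distributions have $y=0$ whenever $x=0$, so projecting an arbitrary function of $x$ onto $\cF$ never increases its loss. The lower bound thus covers estimators that output any function of $x$.

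\paragraph{Dependence on the size of $\cW$.} \citet[Section~3]{az22} suspected that the $\ln K$ in their bound for general losses cannot be avoided. Taking $r=d=1$ confirms this, since here $\E_{P_0}[w^2]=B$ and the theorem gives $\Omega(\min\{1,\sqrt{B\ln K/n}\})$. Taking $r=0$ shows that a dependence on $K$ persists even when one function is exactly optimal for all test distributions.

\begin{proof}[Sketch of the proof of Theorem~\ref{thm:lower}]
For the middle term of~\eqref{eq:rate}, we shift the mean label of one unknown group by about $\sqrt{BL/n}$. The shift cannot be reliably detected, and it moves $f_\star$. For the other terms, we record the sign of $f_\star(x)$ on a rare anchor point, which the sample often misses. One unknown group contains many further points that reveal this sign, and so a wrong sign is costly for that group. Among $K$ groups, many others look the same by chance. Appendix~\ref{app:lower} has the full proof.
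\end{proof}

\section{Algorithmic Considerations}
\label{sec:algo}

Each $\fhat_w$ and each $f_t$ takes one call to a weighted least squares oracle for $\cF$. The step size also involves $\rhat$, but a rough approximation of it suffices.

\begin{proposition}
\label{prop:algo}
The guarantee of Theorem~\ref{thm:hmro} can be attained with $K+2m$ oracle calls.
\end{proposition}
\begin{proof}
First run~\eqref{eq:algo} for $m$ rounds with $\eta=1/(4B)$ and with $\xi_t(w)$ replaced by $\Reghat_w(f_t)\in[0,4B]$. This uses only $S_1$. Let $\widetilde r=\max_w\frac1m\sum_t\Reghat_w(f_t)$, so that $\widetilde r\ge\rhat$ by convexity. Each $f_t$ is a best response, so $\sum_w\lambda_t(w)\Reghat_w(f_t)\le\rhat$. As $e^a\le1+2a$ on $[0,1]$, the total unnormalized weight grows by a factor of at most $e^{2\eta\rhat}$ per round. Hence $\widetilde r\le2\rhat+4B\ln K/m\le2\rhat+\kappa$. Using $\widetilde r$ in place of $\rhat$ changes only the constants in~\eqref{eq:rho} below.
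\end{proof}

For comparison, \citet{az22} run their dynamics for $n^2$ rounds. The tournament of Section~\ref{sec:large} is not efficient, since its candidate set is exponentially large in $d$. Theorem~\ref{thm:hmro} alone is optimal when $L=\order(V)$, and it is always within a factor $\order(\ln(e+L/V))$ of optimal.

\section{Conclusion}

For squared loss and convex classes, disagreement among the test distributions makes it statistically harder to balance them, but does not raise the cost of learning the function class. We obtained the exact rate, and showed that the empirical minimax regret estimator can miss it by a polynomial factor. Our arguments rely on curvature, and we claim no improved upper bound for general Lipschitz losses. We also do not know whether the last term of~\eqref{eq:rate} can be attained with polynomially many oracle calls.

\appendix

\section{Proof of Theorem~\ref{thm:hmro}}
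\label{app:hmro}

Write $P$ for expectation under $P_0$ and $P_m$ for the average over $S_1$.

\begin{lemma}
\label{lem:dev}
There is an event $\cE$, determined by $S_1$ and of probability at least $1-\delta/8$, on which all $v\in\conv(\cW)$ and $f,g\in\cF$ satisfy
\begin{equation}
(P-P_m)\big[v(\ell_f-\ell_g)\big]\le\tfrac12(P+P_m)\big[v(f-g)^2\big]+\tfrac\kappa2 .
\label{eq:dev}
\end{equation}
\end{lemma}

\begin{proof}
The inequality is preserved under convex combinations of $v$, so it suffices to treat $v=w\in\cW$. Fix $w$ and let
\[
Z=m\sup_{f,g}\Big\{(P-P_m)[w(\ell_f-\ell_g)]-\tfrac12(P+P_m)[w(f-g)^2]\Big\}.
\]
We show that $Z\le256B(7d+L)$ with probability at least $1-e^{-L}$. This is at most $m\kappa/2$, and $Ke^{-L}=\delta/8$, so the lemma follows.

Let $\theta=1/(256B)$. By Jensen's inequality, $\E e^{\theta Z}$ can only increase if $P$ is replaced by the average over an independent copy of $S_1$. Exchanging the $i$th points of the two samples flips the sign of the $i$th term in the first part of the supremum and leaves the second part unchanged. We may therefore insert independent uniform signs $\epsilon_i$ in the first part. Separating the two samples and applying the Cauchy--Schwarz inequality gives
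\[
\E e^{\theta Z}\le\E e^{\theta Y},\qquad Y=\sup_{f,g}\sum_{i=1}^mw_i\big(2\epsilon_ih_iu_i-h_i^2\big).
\]
Here $w_i$, $h_i$ and $u_i$ are the values of $w$, $f-g$ and $f+g-2y$ at the $i$th point of $S_1$, so that $|u_i|\le4$. We condition on $S_1$.

\emph{Case (a).} The vectors $(\sqrt{w_i}h_i)_i$ lie in a subspace of $\R^m$ of dimension at most $d$. Let $H$ be its Euclidean unit ball. The vectors $(u_i)_i$ lie in a subspace of dimension at most $d+1$. Let $U$ be its ball of radius $4$ in the supremum norm. Define the bilinear form $X(a,u)=\sum_i\epsilon_ia_i\sqrt{w_i}\,u_i$. Since $2sX-s^2\le X^2$ for every real $s$, we have $Y\le\sup_{H\times U}X^2$.

Take $1/4$-nets of $H$ and $U$, each in the norm whose unit ball it is, with at most $9^d$ and $9^{d+1}$ points. By bilinearity, $\sup_{H\times U}|X|$ is at most twice the maximum of $|X|$ over the nets. Each $X(a,u)$ is sub-Gaussian with variance proxy $16B$, so $\E\exp(X(a,u)^2/(64B))\le\sqrt2$. Hence $\E e^{\theta Y}\le\sqrt2\cdot9^{2d+1}\le e^{7d}$, and Markov's inequality gives the claim.

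\emph{Case (b).} Clip the elements of the cover to $[-1,1]$, and first let $f,g$ range over the cover in $Z$ and $Y$. For each pair,
\[
\E\exp\Big(\theta\sum_iw_i(2\epsilon_ih_iu_i-h_i^2)\Big)\le\exp\Big((32B\theta^2-\theta)\sum_iw_ih_i^2\Big)\le1 .
\]
The supremum over the cover is thus at most $256B(2d+L)$ with probability at least $1-e^{-L}$. Moving $f$ and $g$ by $1/n$ changes each of $w(\ell_f-\ell_g)$ and $w(f-g)^2$ by at most $8B/n$. Passing to $\cF$ therefore adds at most $24B$.
\end{proof}

\begin{lemma}
\label{lem:conseq}
On $\cE$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $v\in\conv(\cW)$, every minimizer $\fhat_v$ of $\Rhat_v$ has $\Reg_v(\fhat_v)\le\kappa$.
\item For every $f\in\cF$, we have $\Phi(f)\le4\Phihat(f)+\kappa$ and $\Phihat(f)\le4\Phi(f)+\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $f=\fhat_v$ and $g=f_v$ in~\eqref{eq:dev}. The left side equals $s=\Reg_v(\fhat_v)+\Reghat_v(f_v)$. Lemma~\ref{lem:curv}, applied to the population and empirical measures, bounds the right side by $s/2+\kappa/2$. Hence $s\le\kappa$.

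For (ii), take $v=w$ and $g=f_w$. Lemma~\ref{lem:curv} gives $P[w(f-f_w)^2]\le\Reg_w(f)$ and $P_m[w(f-f_w)^2]\le2\Reghat_w(f)+2\Reghat_w(f_w)$. So~\eqref{eq:dev} yields
\[
\Reg_w(f)-\Reghat_w(f)+\Reghat_w(f_w)\le\tfrac12\Reg_w(f)+\Reghat_w(f)+\Reghat_w(f_w)+\tfrac\kappa2,
\]
that is, $\Reg_w(f)\le4\Reghat_w(f)+\kappa$. Exchanging $f$ and $g$ shows that~\eqref{eq:dev} also holds with $P$ and $P_m$ exchanged, so the same argument gives the reverse bound. Now maximize over $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hmro}]
Condition on a sample $S_1$ in $\cE$, which fixes $\eta$. Write $\langle\lambda,a\rangle=\sum_w\lambda(w)a(w)$ and $G_t(w)=\Reg_w(f_t)$. For $v=\sum_w\lambda_t(w)w$, Lemma~\ref{lem:conseq}(i) gives $R_v(f_t)\le R_v(f_\star)+\kappa$. Subtracting $\sum_w\lambda_t(w)R_w(f_w)$ from both sides, we get
\begin{equation}
\langle\lambda_t,G_t\rangle\le r_\star+\kappa .
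\label{eq:br}
\end{equation}
Let $\E_t$ denote expectation given $z_1,\ldots,z_{t-1}$, and let $\mu_t(w)=\E_t\xi_t(w)$ and $\nu_t(w)=\E_t\xi_t(w)^2$. Since $\Reg_w(\fhat_w)\le\kappa$, and by~\eqref{eq:var},
\begin{equation}
G_t(w)-\kappa\le\mu_t(w)\le G_t(w),\qquad\nu_t(w)\le\min\big\{32B(G_t(w)+\kappa),\,16\sigma^2\big\}.
\label{eq:moments}
\end{equation}
As $|\eta\xi_t(w)|\le1$, we have $\E_te^{\pm\eta\xi_t(w)}\le1\pm\eta\mu_t(w)+\eta^2\nu_t(w)$.

Let $W_t=\frac1K\sum_w\exp(\eta\sum_{s\le t}\xi_s(w))$, so that $W_t/W_{t-1}=\langle\lambda_t,e^{\eta\xi_t}\rangle$. The processes
\[
W_t\exp\Big(-\sum_{s\le t}\langle\lambda_s,\eta\mu_s+\eta^2\nu_s\rangle\Big)
\quad\text{and}\quad
\exp\Big(\sum_{s\le t}\big(\eta\mu_s(w)-\eta\xi_s(w)-\eta^2\nu_s(w)\big)\Big)
\]
are then nonnegative supermartingales that start at one. Apply Markov's inequality to the first at level $8/\delta$, and to the second at level $e^L$ for each $w$. With probability at least $1-\delta/4$, all $w$ satisfy
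\[
\sum_t\big(\eta\mu_t(w)-\eta^2\nu_t(w)\big)-L\;\le\;\eta\sum_t\xi_t(w)\;\le\;\ln(KW_m)\;\le\;\sum_t\langle\lambda_t,\eta\mu_t+\eta^2\nu_t\rangle+L .
\]
Fix $w$ and let $\bar G=\frac1m\sum_tG_t(w)$. Dividing by $\eta m$ and using~\eqref{eq:br} and~\eqref{eq:moments} gives
\[
\bar G\le r_\star+2\kappa+\gamma\min\big\{\bar G+r_\star+3\kappa,\ \sigma^2/B\big\}+\frac{64BL}{\gamma m}.
\]
Let $\rho=\min\{r_\star,\sigma^2/B\}$. Since $\gamma\le1/2$, solving for $\bar G$ with each term of the minimum yields
\begin{equation}
\bar G\le r_\star+7\kappa+4\gamma\rho+\frac{128BL}{\gamma m}.
\label{eq:gbar}
\end{equation}
Minimizing over $f$ in Lemma~\ref{lem:conseq}(ii) shows that
\begin{equation}
\rho\le4\rhohat+\kappa\quad\text{and}\quad\rhohat\le4\rho+\kappa .
\label{eq:rho}
\end{equation}
By the first inequality and the choice of $\gamma$, the last two terms of~\eqref{eq:gbar} are $\order(\sqrt{BL\rhohat/m}+\kappa)$. By the second inequality and $BL/m\le\kappa$, this is $\order(\sqrt{BL\rho/m}+\kappa)$. Finally, $\Reg_w(\fho)\le\bar G$ by convexity. The total failure probability, including that of $\cE$, is at most $3\delta/8$.
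\end{proof}

\section{Proof of Proposition~\ref{prop:mro}}
\label{app:mro}

Let $k\to\infty$, and set $h=k^{-1/2}$, $N=\lceil k^2\ln^2k\rceil$ and $n=12Nk$. The class is indexed by $(\theta,t)\in[-1,1]^k\times[0,1]$. The distribution $P_0$ has the following atoms, with distinct features, where $j=1,\ldots,k$.
\begin{center}
\begin{tabular}{l|ccccc}
atom & $\mathsf a_j$ & $\mathsf b_j$ & $\mathsf c_j$ & $\mathsf e$ & $\mathsf o$\\\hline
probability & $N/n$ & $N/n$ & $N/n$ & $1/4$ & $1/2$\\
prediction & $\theta_j$ & $\theta_j+2t$ & $\theta_j$ & $t$ & $0$\\
label & $-1$ & $1$ & $1+4h$ & $-1$ & $0$
\end{tabular}
\end{center}
Dividing labels and predictions by $6$ brings them into $[-1/2,1/2]$ and divides all regrets by $36$, so we work with the unscaled values. For $j\ge1$, the weight $w_j$ equals one on $\mathsf a_j$ and $\mathsf b_j$. The weight $w_0$ equals one on $\mathsf e$ and on all $\mathsf a_j$ and $\mathsf c_j$. On $\mathsf o$, each weight takes the value in $[1,2]$ that makes its mean one, and it is zero elsewhere. Thus $B=2$ and $d=K=k+1$.

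\paragraph{The sample.} Let $A_j,B_j,C_j,E$ be the counts of $\mathsf a_j,\mathsf b_j,\mathsf c_j,\mathsf e$, and write $(\alpha_j,\beta_j,\gamma_j)=(A_j-N,B_j-N,C_j-N)$. Put $\nu=\sqrt{N\ln k}$, and note that $\nu=o(Nh^2)$ and $Nh^2=o(k^{3/2})$. With probability tending to one:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all $|\alpha_j|,|\beta_j|,|\gamma_j|$ are $\order(\nu)$;
\item $E=(3+o(1))Nk$ and $|\sum_j(\gamma_j-\alpha_j)|\le\nu\sqrt k$;
\item $\sum_j\alpha_j^2$, $\sum_j\beta_j^2$, $\sum_j\gamma_j^2$ are $(1+o(1))Nk$, and $\sum_j\alpha_j\beta_j$, $\sum_j\alpha_j\gamma_j$, $\sum_j\beta_j\gamma_j$ are $o(Nk)$.
\end{enumerate}
Claim (i) follows from Bernstein's inequality and a union bound, and (ii) from Chebyshev's inequality. In (iii), the means are $Nk(1-N/n)$ and $-N/12$. Deleting one sample changes each sum by a quantity with second moment $\order(N)$. The Efron--Stein inequality thus bounds each variance by $\order(nN)=o(N^2k^2)$. We assume (i)--(iii) from now on, and all estimates are uniform in $j$.

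Let $\widehat G_i$ and $G_i$ be $n$ times the empirical and population regrets under $w_i$. For $j\ge1$, the loss under $w_j$ vanishes at $\theta_j=-1$, $t=1$. Hence
\begin{align*}
\widehat G_j&=A_j(\theta_j+1)^2+B_j(\theta_j+2t-1)^2,\\
\widehat G_0&=\sum_j(A_j+C_j)(\theta_j-2h-\zeta_j)^2+E(t^2+2t),\qquad\zeta_j=\frac{(1+2h)(\gamma_j-\alpha_j)}{A_j+C_j}=o(h^2).
\end{align*}
The $G_i$ are obtained by replacing the counts with their means. Evaluating them at $\theta_j\equiv h$, $t=0$ gives
\begin{equation}
nr_\star\le2N(1+h^2).
\label{eq:rstar}
\end{equation}

\paragraph{The empirical minimizer.} For $\vartheta\in[h/2,3h/2]$, the equation $\widehat G_j(\theta_j,0)=2N(1+\vartheta^2)$ reads
\begin{equation}
2N(\theta_j^2-\vartheta^2)=-(\alpha_j+\beta_j)(1+\theta_j^2)-2(\alpha_j-\beta_j)\theta_j .
\label{eq:root}
\end{equation}
Since $\widehat G_j(0,0)=2N+\order(\nu)<2N(1+\vartheta^2)$, there is a unique positive root $\theta_j(\vartheta)$. It is continuous in $\vartheta$, and it equals $(1+o(1))\vartheta$ because $\nu=o(Nh^2)$. Consequently
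\[
\widehat G_0(\theta(\vartheta),0)=(2+o(1))N(2-\vartheta/h)^2 .
\]
By the intermediate value theorem, this equals $2N(1+\vartheta^2)$ for some $\vartheta=(1+o(1))h$. Fix this $\vartheta$ and let $\theta=\theta(\vartheta)$. At $(\theta,0)$, all $k+1$ functions $\widehat G_i$ equal $2N(1+\vartheta^2)$, and
\begin{align*}
\partial_{\theta_j}\widehat G_j&=(4+o(1))Nh, & \partial_{\theta_j}\widehat G_0&=-(4+o(1))Nh,\\
\partial_t\widehat G_j&=-(4+o(1))N, & \partial_t\widehat G_0&=(6+o(1))Nk .
\end{align*}
So there are multipliers $\lambda_j=1+o(1)$ for which the strictly convex function $\widehat G_0+\sum_j\lambda_j\widehat G_j$ has zero gradient in $\theta$ and a positive derivative in $t$ at this point. The point is therefore its unique minimizer over the class. At any other point, some $\widehat G_i$ must exceed $2N(1+\vartheta^2)$. Hence $(\theta,0)$ is the unique empirical MRO solution.

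\paragraph{Its true regret.} Expanding the squares at $(\theta,0)$ and using (i),
\[
G_0-\widehat G_0=2(1+2h)\sum_j(\gamma_j-\alpha_j)(\theta_j-2h)+\order\big(k\nu h^2+k\nu^2/N\big).
\]
The error term is $\order(\nu+k\ln k)=o(k^{3/2})$. By (ii), replacing $\theta_j-2h$ with $\theta_j-\vartheta$ changes the sum by $\order(\nu)$. Equation~\eqref{eq:root} gives
\[
\theta_j-\vartheta=\frac{-(\alpha_j+\beta_j)+\order(\nu h)}{(4+o(1))Nh}.
\]
By (iii), $\sum_j(\alpha_j-\gamma_j)(\alpha_j+\beta_j)=(1+o(1))Nk$, and the sum of the absolute values of these terms is $\order(Nk)$. Therefore
\[
\sum_j(\gamma_j-\alpha_j)(\theta_j-\vartheta)=\frac{(1+o(1))Nk}{4Nh}+\order(k\nu^2/N)=\big(\tfrac14+o(1)\big)k^{3/2}.
\]
Since $\widehat G_0\ge2N$, we obtain $G_0\ge2N+(\frac12-o(1))k^{3/2}$. With~\eqref{eq:rstar}, this gives $\Phi(\fmro)-r_\star\ge(\frac12-o(1))k^{3/2}/n$. As $n\asymp k^3\ln^2k$, the right side is $\Omega(1/(\sqrt n\ln n))$.

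Finally, \eqref{eq:rstar} gives $r_\star=\order(1/k)$. Theorem~\ref{thm:hmro} with $\delta=1/n$ then bounds the remainder of HMRO by $\order(\sqrt{\ln n/(kn)}+k/n)=\order(n^{-2/3}\ln n)$. \qed

\section{Proofs for Section~\ref{sec:large}}
\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We work on the event in the proof of Theorem~\ref{thm:hmro}, which is contained in $\cE$, and evaluate $V$ at $r=r_\star$.

Suppose first that the estimator returns $\fho$. If $\rhat\ge2\kappa$, then Lemma~\ref{lem:conseq}(ii) gives $r_\star\ge\kappa/4\ge BL/n$. Otherwise $L\le d$. In both cases $V\ge L$, so the remainder in Theorem~\ref{thm:hmro} is $\order(\varepsilon(r_\star))$.

Now suppose that $d<L$ and $\rhat<2\kappa$. Lemma~\ref{lem:conseq}(ii) gives $r_\star\le9\kappa=\order(BL/m)$, and hence $V=\order(L)$. We claim that, with probability at least $1-\delta/8$,
\begin{equation}
\min_{g\in\cG}\Phi(g)\le r_\star+\order(Bd/m).
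\label{eq:cand}
\end{equation}
In case (b) this always holds, because $\Phi$ is $4B$-Lipschitz in the supremum norm. In case (a), Lemma~\ref{lem:conseq}(ii) shows that $f_\star\in\cF_0$ and that $\Phi\le149\kappa$ on $\cF_0$. Let $\alpha=d/L$. The set $(1-\alpha)f_\star+\alpha\cF_0$ is contained in $\cF_0$ and has at least a fraction $\alpha^d$ of its volume. So $\cG$ misses it with probability at most $\delta/8$. On this set, convexity gives $\Phi\le r_\star+149\alpha\kappa=r_\star+\order(Bd/m)$, which proves~\eqref{eq:cand}.

Apply Lemma~\ref{lem:select} conditionally on $S_1$ and $\cG$. By~\eqref{eq:cand} and the size of $\cG$,
\[
u=\order\big(V+d\ln(L/d)\big)=\order\big(\sqrt{LV}\big),
\]
where we used $V=\order(L)$ and $d\ln(L/d)\le\sqrt{dL}$. It follows that $\ln(e+L/u)=\Omega(\ln(e+L/V))$. Since $L/V=\Omega(1)$, we also have $\sqrt{LV}=\order(L/\ln(e+L/V))$. Hence
\[
\Phi(\fhat)=\order\Big(\frac{BL}{n\ln(e+L/V)}\Big)=\order(\varepsilon(r_\star)).
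\]
The failure probabilities sum to at most $3\delta/8+\delta/8+3\delta/8<\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}

Let $g_\star$ minimize $\Phi$ over $\cG$. For $f\in\cG$, abbreviate $D_w=D_w(f,g_\star)$, and similarly $D'_w$, $M$ and $\what$. Let $a_w=\frac mB\Reg_w(f)$. Each of $D_w$ and $D'_w$ is a sum of independent terms in $[-4,4]$. Its mean is at least $a_w-u$, and by~\eqref{eq:var} the second moments of its terms sum to at most $32(a_w+u)$.

\paragraph{Three events.} Using $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\E e^{-D_w/64}\le\exp\Big(-\frac{a_w-u}{64}+\frac{a_w+u}{128}\Big).
\]
So $D_w\ge a_w/2-66u$ with probability at least $1-e^{-u}$, and the same holds for $D'_w$. We apply this to $D_w$ for a weight that maximizes $a_w$, and to $D'_{\what}$ conditionally on $S_2$. Since $|\cG|e^{-u}\le\delta/8$, with probability at least $1-\delta/4$ every $f\in\cG$ satisfies
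\begin{equation}
M\ge\frac{m}{2B}\Phi(f)-66u\qquad\text{and}\qquad D'_{\what}\ge\frac{a_{\what}}{2}-66u .
\label{eq:two}
\end{equation}

Bennett's inequality \citep[Theorem~2.9]{blm13} states that a sum of independent terms in $[-4,4]$, whose second moments sum to at most $v$, falls below its mean by $t$ or more with probability at most $\exp(-\frac v{16}\psi(4t/v))$. Here $\psi(s)=(1+s)\ln(1+s)-s\ge\frac s2\ln(1+s)$, so the probability is at most $\exp(-\frac t8\ln(1+4t/v))$. Since $K|\cG|e^{-L'}=\delta/8$, with probability at least $1-\delta/8$ all $f\in\cG$ and $w\in\cW$ satisfy
\begin{equation}
t_w\ln\Big(1+\frac{t_w}{8(a_w+u)}\Big)\le8L',\qquad\text{where }t_w=(\E D_w-D_w)_+ .
\label{eq:bennett}
\end{equation}
We assume~\eqref{eq:two} and~\eqref{eq:bennett} from now on.

\paragraph{The function $g_\star$ wins every comparison with large $M$.} The function $\phi$ increases continuously from $0$ to $\infty$. Define $M_\star$ by $\phi(M_\star)=67u$, and suppose that $M>M_\star$. Then $\phi(M)>67u$, and in particular $M>2u$.

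If $D_{\what}=M$, the left side of~\eqref{eq:beat} is at least $-66u+\phi(M)>0$. If $D_{\what}=-M$, then $t_{\what}\ge M-u\ge M/2$, and~\eqref{eq:bennett} gives
\[
a_{\what}+u\ge\frac M{16}e^{-16L'/M}=4\phi(M).
\]
By~\eqref{eq:two}, the left side of~\eqref{eq:beat} is then at least $2\phi(M)-67u-\phi(M)>0$. In both cases $g_\star$ beats $f$.

\paragraph{The winner.} It follows that $\mathrm{score}(\fhat)\le\mathrm{score}(g_\star)\le M_\star$. If $M(\fhat,g_\star)$ exceeded $M_\star$, then $g_\star$ would beat $\fhat$, so $\fhat$ would not beat $g_\star$ and its score would exceed $M_\star$. Thus $M(\fhat,g_\star)\le M_\star$, and~\eqref{eq:two} gives $\Phi(\fhat)\le\frac{2B}m(M_\star+66u)$.

It remains to bound $M_\star$. Let $s=L/u$ and $M_0=C(u+L/\ln(e+s))$, with $C\ge32$. Since $L'\le L+u$, we have $16L'/M_0\le\frac12(1+\ln(e+s))$, and so
\[
\phi(M_0)\ge\frac{Cu}{64\sqrt e}\cdot\frac{1+s/\ln(e+s)}{\sqrt{e+s}} .
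\]
The last fraction is bounded away from zero over $s\ge0$. Hence $M_\star\le M_0$ for a large enough universal $C$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Call a number $\epsilon$ \emph{forced} if, for every estimator, some $P_0$ with all group probabilities equal to $1/B$ and with $r_\star\le r$ makes $\Phi(\fhat)-r_\star\ge\epsilon$ with probability greater than $\delta$. It suffices to show that a constant multiple of each term of~\eqref{eq:rate}, truncated at one, is forced. Below, $c$ denotes positive universal constants. Our distributions are mixtures of a few \emph{cells}. We reveal the cell of each sample to the estimator, which can only help it.

\subsection{A shifted group}

Let $r>0$, $a=\sqrt r$ and $\Delta=\min\big\{a,\sqrt{(2B/n)\ln((K-1)/(2\delta))}\big\}$. The distribution $Q$ has four cells.
\begin{itemize}[itemsep=0pt]
\item With probability $1/(4B)$: $x=1$, $y=-a$, and only $s_K$ equals one.
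\item With probability $1/(2B)$: $x=1$, $s_K=0$, and $s_1,\ldots,s_{K-1}\in\{0,1\}$ and $y\in\{\pm1\}$ are independent and uniform.
\item With probability $3/(4B)$: $x=y=0$ and all $s_i=1$.
\item Otherwise: $x=y=0$ and all $s_i=0$.
\end{itemize}
For $j<K$, let $P_j$ have density $1+\Delta y(2s_j-1)$ with respect to $Q$ on the second cell, and density one elsewhere. Every group has probability $1/B$ under each of these distributions. Moreover $\Reg_{w_i}(f)=\frac14(f(1)-\mu_i)^2$, where $\mu_K=-a$, $\mu_j=\Delta$ under $P_j$, and all other $\mu_i$ are zero. So under $P_j$,
\[
\Phi(f)=\frac14\Big(\frac{a+\Delta}2+\Big|f(1)-\frac{\Delta-a}2\Big|\Big)^2,
\]
and under $Q$ the same formula holds with $\Delta$ replaced by zero. In all cases $r_\star\le r/4$. Let $\cA=\{\fhat(1)\ge-a/2+\Delta/4\}$. Then $\Phi(\fhat)-r_\star\ge a\Delta/16$ on $\cA$ under $Q$, and on the complement of $\cA$ under each $P_j$.

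The likelihood ratios $\Lambda_j=dP_j^n/dQ^n$ satisfy $\E_Q[\Lambda_i\Lambda_j]=1$ for $i\ne j$, and $\E_Q[\Lambda_j^2]=(1+\Delta^2/(2B))^n\le(K-1)/(2\delta)$. Their average thus has second moment at most $1+1/(2\delta)$. If $Q^n(\cA)\le\delta$, the Cauchy--Schwarz inequality bounds the average of $P_j^n(\cA)$ by $\sqrt{\delta+1/2}\le3/4$. Hence $a\Delta/16$ is forced. Since $\ln((K-1)/(2\delta))\ge L-\ln32\ge3L/8$,
\begin{equation}
c\min\big\{r,\sqrt{BrL/n}\big\}\ \text{ is forced.}
\label{eq:lb1}
\end{equation}

\subsection{Anchors and a hidden group}

Take parameters $k\in\{1,d\}$, $\beta\in\{0,1\}$, $q\in(0,1]$ and $T>0$, with $b:=BT/n\le1/8$. Put $p=T/(nk)$. For $\tau\in\{\pm1\}^k$, the distribution $Q_\tau$ has the following cells.
\begin{itemize}[itemsep=0pt]
\item For each $x\in\{1,\ldots,k\}$, an \emph{anchor} cell of probability $2qp$, on which $y=\beta\tau_x$ and all $s_i=1$.
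\item For each $x\in\{1,\ldots,k\}$ and $y\in\{\pm1\}$, a \emph{decoy} cell of probability $p$, on which the $s_i$ are i.i.d.\ $\Ber(q)$.
\item A \emph{null} cell of probability $m_0=1-2kp(1+q)\ge3/4$, on which $x=y=0$ and the $s_i$ are i.i.d.\ $\Ber(\pi_0)$.
\end{itemize}
The distribution $P_{\tau,j}$ differs from $Q_\tau$ only in the law of $s_j$ given the cell. This coordinate equals one on the decoy cells with $y=\tau_x$, is $\Ber((1+2q)/3)$ on those with $y=-\tau_x$, and is $\Ber(\pi_1)$ on the null cell. We choose
\[
\pi_0=\frac{1-4qb}{Bm_0},\qquad\pi_1=\frac{1-(4+8q)b/3}{Bm_0},
\]
which gives every group probability exactly $1/B$. Both numbers lie in $[1/(2B),2/3]$, and $|\pi_0-\pi_1|\le2b/B$.

\paragraph{Regrets.} Computing the mass and mean label of each group at each $x$ shows that, under $P_{\tau,j}$,
\[
\Reg_{w_i}(f)=\frac{4qb}k\sum_{x=1}^k\Big(f(x)-\frac{\beta\tau_x}2\Big)^2\quad(i\ne j),\qquad
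\Reg_{w_j}(f)=\frac{(4+8q)b}{3k}\sum_{x=1}^k\big(f(x)-\mu\tau_x\big)^2,
\]
where $\mu=(1-q+3q\beta)/(2+4q)$. If $\beta=1$, then $\mu=1/2$ and $r_\star=0$. We use $\beta=0$ only with $q\le1/192$. In that case $\mu\in[1/4,1/2]$, and the choice $f(x)=\mu\tau_x$ gives $r_\star\le qb$.

Let $\cA_\tau$ be the event that $\fhat(x)\tau_x\le0$ for at least $k/8$ of the points $x\in\{1,\ldots,k\}$. On this event $\Reg_{w_j}(\fhat)\ge b/96$, and so
\begin{equation}
\Phi(\fhat)-r_\star\ge b/192\quad\text{on }\cA_\tau,\text{ under }P_{\tau,j}.
\label{eq:cost}
\end{equation}

\paragraph{The signs are hard to learn under $Q_\tau$.} Draw $\tau$ uniformly and the data from $Q_\tau^n$. Given the data, $\tau_x$ is still uniform if $\beta=0$ or if the anchor of $x$ was not sampled. In each of the following cases, $\cA_\tau$ has probability at least $2\delta$, and $P_{\tau,j}$ has $r_\star\le r$.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
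\item $\beta=1$, $k=d$ and $qT\le d/4$. Each anchor is missed with probability at least $1-2qT/d\ge1/2$. The expected fraction of wrong signs is thus at least $1/4$, so $\cA_\tau$ has probability at least $1/7$.
\item $\beta=1$, $k=1$ and $qT\le\frac14\ln\frac1{4\delta}$. The anchor is missed with probability $(1-2qp)^n\ge e^{-4qT}\ge4\delta$.
\item $\beta=0$, $k=1$, $q\le1/192$ and $qT\le nr/B$. Here $\cA_\tau$ has probability at least $1/2$, and $qb\le r$.
\end{enumerate}
When $q=1$, we have $P_{\tau,j}=Q_\tau$. Taking the largest $T\le n/(8B)$ allowed in (A) or (B), we conclude from~\eqref{eq:cost} that
\begin{equation}
c\min\big\{1,\ B(d+\ln(1/\delta))/n\big\}\ \text{ is forced.}
\label{eq:lb2}
\end{equation}

\paragraph{The group is hard to find.} Let $q\le1/e$ and $\bar P_\tau=\frac1K\sum_jP_{\tau,j}^n$. The cells of the $n$ samples have the same law under $\bar P_\tau$ and $Q_\tau^n$. Condition on them, and let $J$ be the number of samples in decoy cells. The likelihood ratio $\Lambda_j=dP_{\tau,j}^n/dQ_\tau^n$ depends only on the coordinates $s_j$ of the samples. So under $Q_\tau^n$, the $\Lambda_j$ are conditionally independent with mean one.

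Each decoy sample multiplies the second moment of $\Lambda_j$ by at most $1/q$, because its likelihood ratio is at most $1/q$. Each null sample multiplies it by
\[
1+\frac{(\pi_0-\pi_1)^2}{\pi_0(1-\pi_0)}\le1+\frac{24b^2}B\le1+\frac{3T}n .
\]
If $J\le6T$, the second moment is therefore at most $q^{-6T}e^{3T}\le q^{-9T}$. Also, $J$ is binomial with mean $2T$, so $J>6T$ has probability at most $e^{2(e-1)T-6T}\le e^{-2T}$. Bounding the conditional total variation distance by the standard deviation of $\frac1K\sum_j\Lambda_j$, we obtain
\begin{equation}
\mathrm{TV}(\bar P_\tau,Q_\tau^n)\le e^{-2T}+\sqrt{q^{-9T}/K}.
\label{eq:tv}
\end{equation}

\paragraph{Choice of parameters.} Suppose that $L\ge C_1V$, where $C_1\ge192$ is a large universal constant. We show that
\begin{equation}
c\min\Big\{1,\ \frac{BL}{n\ln(e+L/V)}\Big\}\ \text{ is forced.}
\label{eq:lb3}
\end{equation}
If $n/(8B)<\ln(1/\delta)$, this follows from~\eqref{eq:lb2}, so assume otherwise. Let $v=\max\{d/4,\ \frac14\ln\frac1{4\delta},\ nr/B\}$, which satisfies $V/13\le v\le V$. Set
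\[
q=\frac vL,\qquad T=\min\Big\{\frac{L}{36\ln(L/v)},\ \frac n{8B}\Big\}.
\]
Then $q\le1/192$ and $qT\le v$. So we can choose $k$ and $\beta$ such that one of (A)--(C) applies.

For large $C_1$, we have $L/(36\ln(L/v))\ge13v\ge\ln(1/\delta)$. Hence $T\ge\ln(1/\delta)$ and $e^{-2T}\le\delta^2$. Moreover $q^{-9T}\le e^{L/4}$, and $\ln(8/\delta)\le2V\le L/4$ gives $K\ge e^{3L/4}$. The right side of~\eqref{eq:tv} is thus at most $\delta^2+e^{-L/4}\le\delta^2+\delta/8<\delta$. It follows that $P_{\tau,j}^n(\cA_\tau)>\delta$ for some $\tau$ and $j$. Now~\eqref{eq:cost} and $\ln(L/v)\le\ln(13L/V)$ give~\eqref{eq:lb3}.

\subsection{Combining the bounds}

The first term of~\eqref{eq:rate} is covered by~\eqref{eq:lb2}.

The third term is covered by~\eqref{eq:lb3} when $L\ge C_1V$. When $L<C_1V$, we bound it by $BL/n$ and distinguish two cases. Either $L\le2C_1(d+\ln(1/\delta))$ and~\eqref{eq:lb2} applies, or $BL/n\le2C_1r$ and~\eqref{eq:lb1} applies.

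The second term is covered by~\eqref{eq:lb1} when $r\ge BL/n$, and it vanishes when $r=0$. In the remaining case, let $s=BL/(nr)>1$, so that $s\ge L/V$. Then
\[
\sqrt{\frac{BrL}n}=\frac{BL}{n\sqrt s}\le\frac{2BL}{n\ln(e+s)}\le\frac{2BL}{n\ln(e+L/V)},
\]
which is twice the third term. \qed

\end{document}
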